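# Identifying Latent Heterogeneity with Poisson Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of Poisson distributions determines its mixing distribution. Poisson order statistics were recently proposed as a replacement for the Poisson in latent variable models of underdispersed counts, and we ask whether they inherit this property. We fix a known rank $r$ and order $D$, and let the parent rate $\mu>0$ vary across units. With one count per unit and an unrestricted mixing distribution, identifiability holds in exactly two cases: the Poisson itself and the minimum of two. In particular, it fails for every nontrivial median and maximum. We then find a sharp tail threshold. For each $\beta>1$, the class of mixing distributions with $\mathbb E\exp(\varepsilon\mu^\beta)<\infty$ for some $\varepsilon>0$ is identifiable if and only if $D-r+1\le2\beta$. Finally, two conditionally independent counts per unit identify every mixing distribution, for every known $r$ and $D$. No finite number of counts does so for the Conway–Maxwell–Poisson family with dispersion parameter above 2.

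## 1 Introduction

When Greenwood and Yule (1920) explained accident counts by giving each worker her own Poisson rate, they made the distribution of that rate an object of scientific interest. Feller (1943) showed that this distribution can be recovered, since different mixing distributions always give different count distributions. Nonparametric estimation of Poisson heterogeneity rests on this fact.

Lederman and Schein (2025) observe that counts which look overdispersed may be *underdispersed* once latent structure is accounted for. They model such a count as the $r^{\text{th}}$ smallest of $D$ i.i.d. Poisson draws, which is underdispersed for $D\ge2$ (Badiella et al., 2023), and they recommend the median as a default. Their data augmentation scheme carries the computational tools of Poisson modeling over to this family.

This paper asks whether Feller's theorem carries over too. Suppose that
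$$\mu\sim G,\qquad Y\mid\mu\sim\operatorname{Pois}^{(r,D)}_\mu ,$$
with $r$ and $D$ known. Does the distribution of $Y$ determine $G$?

One might expect it to, since a more concentrated likelihood should blur $\mu$ less. The opposite is true. We show that unrestricted mixtures are identifiable only for the Poisson and for the minimum of two draws. Even the maximum of two draws fails.

We then study two remedies. The first is to restrict the tail of $G$. Among tails lighter than exponential, we find the exact exponent required, which is $(D-r+1)/2$. When $D-r\ge2$, gamma mixing distributions are too heavy, and even their means are not determined. The second remedy is replication. Two counts sharing a rate identify $G$ with no assumption on it at all.

Our main technical tool for the negative results is a Fredholm property of the operator that links an order statistic of gamma variables to their geometric mean. It lets us transfer the indeterminacy of a classical moment problem to every rank at once. The replication result comes from comparing the joint probabilities of $(i,j)$ along different directions $i/j$. Proofs are in the appendices.

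## 2 Preliminaries

Write $\operatorname{Pois}^{(r,D)}_\mu$ for the law of the $r^{\text{th}}$ smallest of $D$ i.i.d. $\operatorname{Pois}_\mu$ variables, and put
$$s=D-r+1 .$$
Thus $s=D$ for the minimum, $s=(D+1)/2$ for the median, and $s=1$ for the maximum.

Let $P_a$ be the CDF of the $\Gamma(a,1)$ distribution, with $P_0\equiv1$. For integer $k$, $P_k(\mu)$ is the probability that a $\operatorname{Pois}_\mu$ variable is at least $k$. Hence
$$S_k(\mu):=P(Y\ge k\mid\mu)=H(P_k(\mu)),\qquad H(u)=\sum_{j=s}^D\binom Dj u^j(1-u)^{D-j}=\sum_{j=s}^Dh_ju^j,\tag{1}$$
where $h_j=(-1)^{j-s}\binom{j-1}{s-1}\binom Dj\ne0$. Throughout, $E,E_1,E_2,\dots$ are independent standard exponentials and $(a)_m$ is the rising factorial. We will use
$$\Gamma(a+1)P_a(\mu)=\mathbb E\,(E\wedge\mu)^a=\mu^ae^{-\mu}\sum_{m\ge0}\frac{\mu^m}{(a+1)_m}.\tag{2}$$

A *mixing distribution* is a probability measure on $(0,\infty)$. A class of them is *identifiable* if distinct members give distinct laws of $Y$. A finite signed or complex measure $\sigma$ on $(0,\infty)$ is *null* if $\int S_k\,d\sigma=0$ for all $k\ge0$.

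Two mixing distributions with the same count law differ by a null measure. Conversely, the positive and negative parts of a nonzero real null measure have equal mass, and normalizing them gives such a pair. Real and imaginary parts of null measures are null.

## 3 Unrestricted Mixtures of Poisson Order Statistics

We begin with one count per unit and no assumption on $G$.

**Theorem 3.1 (Only two order statistics are identifiable).** *The class of all mixing distributions is identifiable if and only if $(r,D)=(1,1)$ or $(r,D)=(1,2)$. In every other case and for every $\lambda>0$, two distinct mixing distributions with $\int e^{\lambda\sqrt\mu}\,dG<\infty$ give the same law of $Y$. For $D\ge3$, they can be taken to have densities supported on $[1,\infty)$.*

In the failing cases no estimator of $G$ is consistent over all mixing distributions. Assuming finite moments of every order does not help, and for $D\ge3$ neither does excluding small rates.

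There are two mechanisms behind the theorem. The first concerns large rates. By (1), $S_k(\mu)$ is the probability that the $s^{\text{th}}$ smallest of $D$ independent $\Gamma(k,1)$ variables is at most $\mu$. Their product is sufficient for $k$, so the count law only sees integer moments taken against the density of a product of $D$ exponentials. That product is determined by its moments exactly when $D\le2$ (Berg, 2005). The work lies in showing that the ambiguity for $D\ge3$ is realized by actual mixing distributions.

The second mechanism concerns small rates, and it separates the two cases with $D=2$. There, null measures correspond to harmonic functions of a Markov chain on $(0,\infty)$. For the minimum, the chain moves upward and the relevant harmonic functions are constant. For the maximum, it moves toward zero, roughly squaring at each step. The fractional part of $\log_2\log(1/\mu)$ is then nearly conserved, which produces infinitely many independent harmonic functions.

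## 4 Tail Conditions for Identifiability

For $\beta>1$, let $\mathcal G_\beta$ be the class of mixing distributions with $\int\exp(\varepsilon\mu^\beta)\,dG<\infty$ for some $\varepsilon>0$.

**Theorem 4.1 (Sharp tail threshold).** *Let $\beta>1$. The class $\mathcal G_\beta$ is identifiable if and only if $D-r+1\le2\beta$.*

Compactly supported mixing distributions, including finite mixtures, therefore form an identifiable class for every $r$ and $D$. The failure below the threshold takes the following stronger form.

**Proposition 4.2 (The mean rate is not identified).** *Let $s\ge3$, $1<\beta<s/2$ and $B>0$. There is a real null measure with a density $g$ satisfying*
$$|g(\mu)|\le\mu^Be^{-B\mu^\beta},\qquad\int_0^\infty\mu\,g(\mu)\,d\mu\ne0.$$

For large $B$, such a $g$ is dominated by a constant multiple of any given gamma density. Adding a small multiple of it gives the following.

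**Corollary 4.3 (Gamma mixing is ambiguous).** *If $D-r\ge2$, every gamma mixing distribution gives the same law of $Y$ as some mixing distribution with a different mean.*

Here the $D$ parent draws share one gamma-distributed rate. This differs from the negative binomial order statistic, in which each draw has its own rate.

## 5 Replication for Unrestricted Mixtures

Suppose now that each unit supplies two counts:
$$\mu\sim G,\qquad Y_1,Y_2\mid\mu\overset{\text{iid}}\sim\operatorname{Pois}^{(r,D)}_\mu .$$

**Theorem 5.1 (Two counts suffice).** *For every known $r$ and $D$, the joint law of $(Y_1,Y_2)$ determines $G$ among all mixing distributions.*

Together with Theorem 3.1, this gives the exact number of counts per unit needed for every Poisson order statistic. The conclusion is not a general property of underdispersed families.

**Remark 5.2 (No number of counts suffices for the CMP).** The Conway–Maxwell–Poisson (CMP) distribution has PMF $\lambda^k/(k!^\nu Z(\lambda))$. Fix $\nu>2$ and $\gamma\in(1/\nu,1/2)$. The function $\exp(-\lambda^\gamma\cos\pi\gamma)\sin(\lambda^\gamma\sin\pi\gamma)$ has all its moments equal to zero (Stieltjes, 1894). Since $Z(\lambda)\le\exp(\nu\lambda^{1/\nu})$, its product with $Z(\lambda)^m$ is integrable for every $m$. That product annihilates the joint PMF of $m$ replicates, so mixtures over $\lambda$ remain unidentifiable.

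The difference is that the sum of CMP replicates is sufficient, so they still yield just one sequence of moments. For order statistics with $D\ge2$, the probabilities of different pairs $(i,j)$ with the same sum carry different information about $G$.

## 6 Case Studies

Lederman and Schein (2025) fit median models with odd $D\le9$ to flight times and COVID-19 counts, and maximum models to bird abundance. The table applies our results to these likelihoods and to the minimum.

| Likelihood | Counts per unit needed for unrestricted $G$ | Values $\beta>1$ for which one count identifies $\mathcal G_\beta$ |
|---|---|---|
| Poisson; minimum, $D=2$ | 1 | all |
| Maximum, $D\ge2$ | 2 | all |
| Median, $D=3$ | 2 | all |
| Median, $D=5$ | 2 | $\beta\ge3/2$ |
| Median, $D=7$ | 2 | $\beta\ge2$ |
| Median, $D=9$ | 2 | $\beta\ge5/2$ |
| Minimum, $D\ge3$ | 2 | $\beta\ge D/2$ |

Their fitted models tie rates together through covariates or low-rank factors, so our negative results do not say that those models are unidentified. They say what can be learned when such structure is replaced by a free distribution of rates. Flights on a common route are replicates, so at a known order Theorem 5.1 covers a nonparametric distribution of route rates. With one count per rate and a median of nine, even a sub-Gaussian tail assumption is insufficient.

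## 7 Discussion

The closest earlier work concerns mixtures of power series distributions. Lüxmann-Ellinghaus (1987), Sapatinas (1995) and Stoyanov and Lin (2011) relate their identifiability to the Stieltjes moment problem. We take that idea from them, and Remark 5.2 is a direct application of it. Their arguments read moments off the count probabilities, which (1) does not allow. Accordingly, moment determinacy alone does not give our classification, as the maximum of two shows. Powers and Xu (2025) survey the other classical criteria, including those of Teicher (1961), and extend them through generating functions.

Le et al. (2026) derive non-identifiability on compact parameter sets from differential and difference equations satisfied by the likelihood. The failure found here is of a different kind, since Theorem 4.1 gives identifiability on every compact set.

Replication is known to identify finite mixtures (Vandermeulen and Scott, 2019; Wei and Nguyen, 2022). For arbitrary components, the number of replicates needed grows with the number of components. Theorem 5.1 concerns one specific family, but it allows every mixing distribution and needs only two. Cho et al. (2024) obtain identification from two order statistics of one sample in an additive model, which is a different sampling scheme.

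We have treated $r$ and $D$ as known, and have not studied rates of estimation or negative binomial parents. For the maximum with $D\ge2$ and the second largest with $D\ge3$, we also leave open which tails between $e^{-\lambda\sqrt\mu}$ and the classes $\mathcal G_\beta$ suffice.

## A Proofs for Section 3

In the appendices, $C$ denotes a constant that may change from line to line, and $\|\sigma\|$ is total variation. The case $D=1$ is Feller's theorem, so here we assume $D\ge2$.

### A.1 Auxiliary Lemma

For $\eta>0$ define
$$\psi(u)=\eta^2\big(e^{u/\eta}-1-u/\eta\big),\qquad f_\pm(u)=e^{-\psi(u)}\mathbb 1(\pm u>0),\qquad\kappa=\sum_{j=s}^D\binom Dj f_-^{*j}*f_+^{*(D-j)}.$$
For $y>0$ put
$$K(y,\eta)=(y/\eta)^{D-1}e^{D\psi(U/D)}\kappa(U),\qquad U=2D\eta\log(y/\eta).$$

Write $D$ independent $\Gamma(a,1)$ variables as $\eta^2e^{u_i/\eta}$, and let $U=\sum u_i$. Their product is $y^{2D}$, and their sum is $Dy^2+\sum\psi(u_i)-D\psi(U/D)$. At least $s$ of them are below $\eta^2$ with probability $H(P_a(\eta^2))$. Changing variables from $U$ to $y$ gives
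$$\Gamma(a)^DH(P_a(\eta^2))=2D\int_0^\infty y^{2Da-D}e^{-Dy^2}K(y,\eta)\,dy.\tag{A.1}$$

Write $K\sigma(y)=\int K(y,\sqrt\mu)\,\sigma(d\mu)$. For $\delta,\lambda>0$ define the Hilbert spaces
$$\mathcal X=\{f:e^{\lambda\eta}f\in L^2(\delta,\infty)\},\qquad\mathcal W=\{\phi:e^{\lambda y}\phi\in W^{D,2}(\delta,\infty)\},$$
where $W^{D,2}$ is the Sobolev space. For $f\in\mathcal X$, let $\sigma_f$ be the image of $f(\eta)\,d\eta$ under $\eta\mapsto\eta^2$, and let $\mathcal Kf$ be the restriction of $K\sigma_f$ to $(\delta,\infty)$. Note that $\int e^{\lambda'\sqrt\mu}\,d|\sigma_f|<\infty$ for all $\lambda'<\lambda$.

**Lemma A.1.** *For every $\delta>0$ and all $\lambda>0$ outside a countable set, $\mathcal K:\mathcal X\to\mathcal W$ is a bounded Fredholm operator.*

We use the following theorem of Krein (1958). If $c\ne0$, $k\in L^1(\mathbb R)$, and $c+\hat k$ has no real zero, then $f\mapsto cf+\int_\delta^\infty k(\cdot-\eta)f(\eta)\,d\eta$ is Fredholm on $L^2(\delta,\infty)$.

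*Proof of Lemma A.1.* Let $y,\eta\ge\delta$ and $h=y-\eta$. Both $y/\eta$ and $\eta/y$ are at most $C(1+|h|)$.

*1. Derivatives.* As distributions, $f_\pm'=\pm\delta_0-\psi'f_\pm$. To differentiate $\kappa$ a total of $m\le D$ times, put one derivative on each of $m$ factors. The result is a bounded function for $m<D$. For $m=D$ it also has an atom at $0$, of mass
$$\sum_{j\ge s}(-1)^j\binom Dj=(-1)^s\binom{D-1}{s-1}.$$
So $\partial_y^DK$ has an atom at $y=\eta$ whose mass is nonzero and independent of $\eta$, and the lower derivatives have no atoms.

For $U\ne0$, $\kappa^{(m)}(U)$ is a fixed linear combination of integrals of
$$\prod_{i\in I}\psi'(u_i)\,\exp\Big(-\sum_{i=1}^D\psi(u_i)\Big),\qquad I\subseteq\{1,\dots,D\}.$$
Each is over a set on which $\sum u_i=U$, some coordinates are zero, and the others have prescribed signs. Since $s\ge1$, some coordinate is always nonpositive.

*2. A uniform bound.* Put $v_i=\eta e^{u_i/(2\eta)}$, so that $\prod v_i=y^D$ and some $v_i\le\eta$. By the AM–GM inequality,
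$$\Delta:=\sum\psi(u_i)-D\psi(U/D)=\sum v_i^2-Dy^2\ge\sum(v_i-y)^2\ge h_+^2.$$
Also $|\psi'(u_i)|=|v_i^2-\eta^2|/\eta\le C(1+|h|+\sqrt\Delta)^2$. After multiplication by $e^{D\psi(U/D)}$, each integrand is therefore at most $C(1+|h|)^{2D}e^{-h_+^2/4}e^{-\Delta/2}$.

Next, $\Delta=y^2\sum(e^{w_i}-1-w_i)$ with $w_i=(u_i-U/D)/\eta$, and each term is nonnegative. So each free coordinate contributes a factor of at most $C\eta/y$ to the integral of $e^{-\Delta/2}$.

The remaining factors produced by the chain rule are derivatives of $(y/\eta)^{D-1}$, derivatives of $U$, and
$$\psi'(U/D)=(y^2-\eta^2)/\eta,\qquad\psi^{(m)}(U/D)=y^2\eta^{-m}\quad(m\ge2).$$
All are bounded by powers of $C(1+|h|)$. Thus
$$|\partial_y^mK(y,\eta)|\le C(1+|h|)^Ce^{-h_+^2/4}\qquad(0\le m\le D,\ h\ne0).\tag{A.2}$$

*3. The limiting kernel.* Let $K_\infty(h)$ be the kernel obtained by replacing $\psi$ with $u^2/2$, $U$ with $2Dh$, and $(y/\eta)^{D-1}$ with $1$. For $\eta\ge1$ we have $\psi(u)\ge\min(u^2,|u|)/C$ and $\psi'=u+\psi/\eta$. Dominated convergence in the integrals of Step 1 then gives
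$$\partial_y^mK(\eta+h,\eta)\to K_\infty^{(m)}(h)\qquad(\eta\to\infty,\ h\ne0,\ m\le D).$$
The two atoms of order $D$ are equal.

Consider the kernel $e^{\lambda h}(K(y,\eta)-K_\infty(h))$ and its first $D$ derivatives in $y$. They have no atoms. By (A.2), they are dominated by a function of $h$ in $L^1\cap L^2$. Their restrictions to $\eta\le\eta_0$ are Hilbert–Schmidt. By Young's inequality and dominated convergence, their restrictions to $\eta>\eta_0$ have $L^2$ operator norm tending to zero as $\eta_0\to\infty$. So this kernel is compact from $L^2(\delta,\infty)$ to $W^{D,2}(\delta,\infty)$.

*4. The Fredholm property.* It remains to treat the convolution kernel $e^{\lambda h}K_\infty(h)$. The map $(1-\partial)^D:W^{D,2}(\delta,\infty)\to L^2(\delta,\infty)$ is an isomorphism. It turns this kernel into a nonzero atom plus an $L^1$ function, with Fourier transform
$$(1-i\xi)^D\int e^{(\lambda-i\xi)h}K_\infty(h)\,dh.$$
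The integral is analytic in $\lambda-i\xi$ on the right half-plane and positive on the real axis, so it has countably many zeros. For any $\lambda$ that is not the real part of a zero, Krein's theorem applies. Compact perturbations preserve the Fredholm property. ∎

### A.2 Proof of Theorem 3.1 for $D\ge3$

Take $\delta=1$ and an arbitrarily large $\lambda$ allowed by Lemma A.1. Put $w(y)=2Dy^De^{-Dy^2}$. By (A.1), $\sigma_f$ is null if $\int f=0$ and
$$\int_0^\infty p(y^{2D})\,w(y)\,K\sigma_f(y)\,dy=0\quad\text{for every polynomial }p.\tag{A.3}$$
Since $K\ge0$, the case $a=1$ of (A.1) also shows that $f\mapsto wK\sigma_f$ is bounded from $\mathcal X$ to $L^1(0,\infty)$.

We use a variant of Stieltjes' example. On $\mathbb C\setminus[2,\infty)$ let $\Omega(z)=(2-z)^D\exp(-(2-z)^{2/5})$, with the principal branch. Put
$$\omega(z)=\frac{\Omega(z+i0)-\Omega(z-i0)}{2\pi i}\quad(z>2),\qquad\omega(z)=0\quad(z\le2).$$
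Because $2/5<1/2$, $\Omega$ decays faster than every power on the cut plane. For $\zeta\in[0,1]$, Cauchy's formula gives
$$\int\frac{p(z)\omega(z)}{z-\zeta}\,dz=p(\zeta)\Omega(\zeta),\qquad\int p(z)\omega(z)\,dz=0.$$
Define
$$\chi_n(y)=\frac{2Dy^{2D-1}\,y^{2Dn}\,\omega(y^{2D})}{w(y)},\qquad\phi_\zeta(y)=\frac{\chi_0(y)}{\Omega(\zeta)(y^{2D}-\zeta)}.$$
These functions are $C^D$. Up to powers of $y$, they and their derivatives decay like $\exp(Dy^2-cy^{4D/5})$ for some $c>0$. Since $D\ge3$ gives $4D/5>2$, they lie in $\mathcal W$. Moreover,
$$\int_1^\infty p(y^{2D})\,w\,\chi_n\,dy=0,\qquad\int_1^\infty p(y^{2D})\,w\,\phi_\zeta\,dy=p(\zeta).$$

The map $\zeta\mapsto\phi_\zeta$ is continuous from $[0,1]$ to $\mathcal W$, so it has compact image. Therefore
$$\mathcal Cf=\int_0^1w(y)\,K\sigma_f(y)\,\phi_{y^{2D}}\,dy$$
is a compact operator from $\mathcal X$ to $\mathcal W$. The left side of (A.3) equals $\int_1^\infty p(y^{2D})\,w\,(\mathcal K+\mathcal C)f\,dy$.

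Since $\mathcal K+\mathcal C$ is Fredholm, it maps the hyperplane $\{\int f=0\}$ onto a subspace of finite codimension. This subspace contains a nonzero linear combination of the independent functions $\chi_n$. Any preimage $f$ in the hyperplane is nonzero and satisfies (A.3). Thus $\sigma_f$ is the required null measure. ∎

### A.3 Proof of Theorem 3.1 for $D=2$

Put $T(x)=\sigma([x,\infty))$. Then $\int H(P_a)\,d\sigma=\mathbb E\,T(X)$, where $X$ is the $s^{\text{th}}$ smallest of two $\Gamma(a,1)$ variables. Writing their product as $t^2$ gives
$$\Gamma(a)^2\int H(P_a)\,d\sigma=4\int_0^\infty t^{2a-1}e^{-2t}I_s(t)\,dt,\tag{A.4}$$
where
$$I_1(t)=\int_0^te^{-(x-t)^2/x}\,T(x)\frac{dx}x,\qquad I_2(t)=\int_t^\infty e^{-(x-t)^2/x}\,T(x)\frac{dx}x.$$
By (A.1) and uniqueness of Mellin transforms, $K\sigma(y)=2yI_s(y^2)$ almost everywhere. Below, $\xi=\sqrt E/2$.

**The minimum ($s=2$).** Let $\sigma$ be null, and let $\nu$ be the $\sigma$-mixture of the laws of $(E_1\wedge\mu)(E_2\wedge\mu)$. By (2),
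$$\int z^a\,d\nu=\Gamma(a+1)^2\int P_a^2\,d\sigma,$$
so all integer moments of $\nu$ vanish. Since $\sqrt{E_1E_2}\le(E_1+E_2)/2$, we have $\int e^{\sqrt z}\,d|\nu|\le4\|\sigma\|$. Hardy's criterion, which is contained in Lemma B.3(a), gives $\nu=0$. So (A.4) vanishes for every real $a>0$, and $I_2\equiv0$.

Let $J(u)=\int_1^{u^2}T(x)\,dx/x$ and $F(u)=\sqrt{u^2+\xi^2}+\xi$. For $x>u^2$ we have $P(F(u)^2>x)=e^{-(x-u^2)^2/x}$. Hence $I_2\equiv0$ says that $J(u)=\mathbb EJ(F(u))$.

Fix $u<u'$, and apply the same i.i.d. copies of $F$ to both points. Each copy is increasing and 1-Lipschitz, so the iterates satisfy
$$0\le u_n'-u_n\le u'-u,\qquad u_n\ge u+\xi_1+\dots+\xi_n.$$
Since $|J'(u)|\le2\|\sigma\|/u$, we get
$$|J(u')-J(u)|\le2\|\sigma\|(u'-u)\,\mathbb E[1/u_n]\to0.$$
Thus $J$ is constant, and $\sigma=0$.

**The maximum ($s=1$).** We first solve $I_1=0$ near the origin. Put $F(\ell)=\ell+\operatorname{arsinh}(\xi e^\ell)$ and $\Pi J(\ell)=\mathbb EJ(F(\ell))$. Suppose $T(e^{-2\ell})=J'(\ell)$ for $\ell\ge\ell_0$. Substituting $x=e^{-2(\ell+w)}$ gives, for $\ell\ge\ell_0$,
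$$I_1(e^{-2\ell})=2\int_0^\infty P(F(\ell)>\ell+w)\,J'(\ell+w)\,dw=2(\Pi J-J)(\ell).$$

We always have $F>\ell$, $1<F'<2$ and $0<F''<1$. The event $\xi\le e^{-\ell/10}$ has probability at most $4e^{-\ell/5}$. Outside it,
$$F\ge1.9\,\ell,\qquad|F-2\ell|\le1+|\log\xi|,\qquad2-F'\le e^{-\ell},\qquad F''\le e^{-\ell}.\tag{A.5}$$

Let $\mathcal B$ be the Banach space of $C^2$ functions on $[\ell_0,\infty)$ for which $J$ and $J'$ tend to zero and $\|J\|=\sup\ell^3|J''(\ell)|$ is finite. Note that $|J'(\ell)|\le\|J\|/(2\ell^2)$. We have
$$(\Pi J)''=\mathbb E\big[F'^2J''(F)+F''J'(F)\big].$$
By (A.5), the norm of $\Pi$ on $\mathcal B$ is at most $4/1.9^3+o(1)$ as $\ell_0\to\infty$. Fix $\ell_0$ so that this norm is below $1$.

For $n\ge1$ let $A_n(\ell)=\ell^{2\pi in/\log2}$, which satisfies $A_n(2\ell)=A_n(\ell)$. Then $\Pi A_n-A_n=\mathbb E[A_n(F(\ell))-A_n(2\ell)]$. By (A.5) and the mean value theorem, its $m^{\text{th}}$ derivative is $O(\ell^{-m-1})$ for $m=0,1,2$. So it lies in $\mathcal B$, and
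$$J_n=A_n+(I-\Pi)^{-1}(\Pi A_n-A_n)$$
satisfies $\Pi J_n=J_n$. Since $J_n'=A_n'+O(\ell^{-2})$, the derivatives $J_n'$ are linearly independent. They tend to zero, and $J_n''=O(\ell^{-2})$ is integrable.

Let $\delta=e^{-\ell_0}$. Define $T_n(e^{-2\ell})=J_n'(\ell)$ for $\ell\ge\ell_0$, and $T_n=0$ on $(\delta^2,\infty)$. Each $T_n$ has bounded variation and $T_n(0+)=0$. So the $T_n$ are the tail functions of linearly independent finite measures $\sigma_n$ on $(0,\delta^2]$, each of total mass zero. We have $K\sigma_n=0$ on $(0,\delta)$, while on $(\delta,\infty)$
$$K\sigma_n(y)=2y\int_0^{\delta^2}e^{-(x-y^2)^2/x}\,T_n(x)\frac{dx}x.$$
This function belongs to $\mathcal W$ for every $\lambda$.

Take an arbitrarily large $\lambda$ allowed by Lemma A.1. The image of $\{\int f=0\}$ under $\mathcal K$ has finite codimension. Hence there are a nonzero combination $\sigma^*$ of the $\sigma_n$ and an $f\in\mathcal X$ with $\int f=0$ such that $\mathcal Kf=-K\sigma^*$ on $(\delta,\infty)$.

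The tail function of $\sigma_f$ vanishes on $(0,\delta^2]$, so $K\sigma_f=0$ on $(0,\delta)$. Thus $\sigma^*+\sigma_f$ has total mass zero and $K(\sigma^*+\sigma_f)=0$, so it is null by (A.1). It is nonzero because its two parts live on disjoint sets. ∎

## B Proofs for Section 4

### B.1 Auxiliary Lemmas

For a finite measure $\sigma$, let $L(x)=\int e^{-x\mu}\,d\sigma$. This is analytic for $\operatorname{Re}x>0$. For integers $l\ge1$ put
$$v_l(n)=\frac1{n!}\int\mu^ne^{-l\mu}\,d\sigma.$$
The series $\sum_nv_l(n)x^n=L(l-x)$ has radius of convergence $\rho_l\ge l$. If $v_l(n)=0$ for all large $n$, then $L$ is a polynomial vanishing at $+\infty$, so $\sigma=0$.

For a power series $c(z)=\sum c_mz^m$ and a sequence $v$, write
$$\|c\|_R=\sum_m|c_m|R^{-m},\qquad\langle c,v\rangle_n=\sum_mc_mv(n+m).$$
The series with $\|c\|_R<\infty$ form a Banach algebra $\mathcal A_R$, and
$$|\langle c,v\rangle_n|\le R^{-n}\|c\|_R\sup_{m\ge n}R^m|v(m)|.\tag{B.1}$$

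**Lemma B.1.**

*(a) Let $\alpha_1,\dots,\alpha_l>0$ have integer sum $n$ and minimum $\alpha$. There is a series $c$, not depending on $\sigma$, with $c_0=1$ and $0\le c_m\le\binom{m+l-1}m(n/\alpha)^m$, such that*
$$\int\prod_i\Gamma(\alpha_i+1)P_{\alpha_i}\,d\sigma=n!\,\langle c,v_l\rangle_n.$$
*If $n\to\infty$ and $\alpha_i/n\to\theta_i>1/R$ for each $i$, then $c\to\prod_i(1-z/\theta_i)^{-1}$ in $\mathcal A_R$.*

*(b) Let $k_1,\dots,k_p$ be positive integers, with $p\le2$ and ratio at most $2$. Let $c$, $l=ps$ and $n$ be as in (a), with each $k_i$ repeated $s$ times. There is a series $\tilde c$, not depending on $\sigma$, such that whenever $L$ extends to an entire function,*
$$\int\prod_i\frac{k_i!^s}{h_s}S_{k_i}\,d\sigma=n!\,\langle\tilde c,v_l\rangle_n.$$
*It satisfies $\tilde c_m=c_m$ for $m<\min k_i$, and $|c_m|,|\tilde c_m|\le A^m$ for a constant $A\ge s$ depending only on $D$.*

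*Proof.* (a) By (2), the integrand is $n!\,e^{-l\mu}\sum_mc_m\mu^{n+m}/(n+m)!$, where
$$c_m=\sum_{m_1+\dots+m_l=m}\frac{(n+1)_m}{\prod_i(\alpha_i+1)_{m_i}}.$$
The terms are nonnegative with bounded sum, so we may integrate termwise. The $q^{\text{th}}$ smallest linear factor in a denominator is at least $\alpha+q/l$, and $(n+q)/(\alpha+q/l)\le n/\alpha$. This gives the bound. The limit follows by dominated convergence.

(b) Let $k=\min k_i$. The Taylor coefficient of $\mu^m$ in $P_{k_i}$ is zero for $m<k_i$. Otherwise its modulus is at most $1/(k_i!(m-k_i)!)\le2^m/m!$. So by (1), the integrand is that of (a) multiplied by $1+\sum_{q\ge k}b_q\mu^q$, with $|b_q|\le C^q/q!$. It therefore has the same form of expansion, with coefficients
$$\tilde c_m=c_m+\sum_{k\le q\le m}b_q\,q!\binom{n+m}q\,c_{m-q}.$$
For $m\ge k$ we have $n\le3sm$, so $\binom{n+m}q\le2^{(3s+1)m}$. This gives the bound.

The integrand is a finite combination of the constant $1$ and functions $\mu^qe^{-b\mu}$ with $b\ge1$. For each of these, termwise integration of the expansion amounts to evaluating at $b$ the Taylor series about $l$ of $L$ or one of its derivatives, with $b=0$ for the constant. This is valid when $L$ is entire. ∎

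**Lemma B.2.** *Let $\sup_nR^n|v(n)|<\infty$, let $\rho>R$, and let $g\ge1$ be an integer. Let $\mathcal S\subset\mathcal A_R$ have dense span. Suppose each $\Psi\in\mathcal S$ is a limit in $\mathcal A_R$ of series $\Psi_n$, indexed by all large multiples $n$ of $g$, with $\langle\Psi_n,v\rangle_n=O(\rho^{-n})$. Then $v(n)=O(\rho^{-n})$. If all these pairings vanish, then $v(n)=0$ for large $n$.*

*Proof.* Put $B(n)=\sup_{m\ge n}R^m|v(m)|$. For each $0\le d<g$, approximate $z^d$ to within $R^{-d}/4$ by a finite combination of elements of $\mathcal S$. By (B.1), for all large multiples $n$ of $g$,
$$R^{n+d}|v(n+d)|\le\tfrac12B(n)+C(R/\rho)^n.$$
Taking the supremum over $d$ and over later multiples gives $B(n)\le2C(R/\rho)^n$. In the second case $C=0$. ∎

The next lemma is a quantitative form of the criterion of Hardy (1917).

**Lemma B.3.** *Let $\nu$ be a finite signed measure on $(0,\infty)$ with $\int e^{\varepsilon\sqrt z}\,d|\nu|<\infty$ for some $\varepsilon>0$. Put $M(a)=\int z^a\,d\nu$. Suppose $|M(k)|\le Ck^{qk}$ for all integers $k\ge1$, where $q<2$.*

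*(a) If $q<0$, then $\nu=0$.*

*(b) If $q\ge0$, then $|M(a)|\le C^aa^{qa}$ for all real $a\ge1$.*

*Proof.* The function $\phi(t)=\int\cos(t\sqrt z)\,d\nu$ is analytic in a strip about $\mathbb R$ and bounded by $\|\nu\|$ on $\mathbb R$. Its Taylor series $\sum(-1)^kM(k)t^{2k}/(2k)!$ is entire, of order at most $2/(2-q)$.

If $q<0$, this order is below $1$, so $\phi$ is constant by the Phragmén–Lindelöf principle. It is the Fourier transform of a symmetric measure with no atom at zero, so $\nu=0$.

For (b), take a noninteger $a\ge1$ and use the classical integral
$$\int_0^\infty\Big(\cos u-\sum_{k<a}\frac{(-1)^ku^{2k}}{(2k)!}\Big)\frac{du}{u^{2a+1}}=-\frac{\pi}{2\Gamma(2a+1)\sin\pi a}.$$
Substitute $u=t\sqrt z$, integrate against $\nu$, and split the $t$-integral at $B>0$. This gives
$$M(a)=-\frac2\pi\Gamma(2a+1)\sin(\pi a)\Big[\sum_{k\ge0}\frac{(-1)^kM(k)B^{2k-2a}}{(2k)!\,(2k-2a)}+\int_B^\infty\frac{\phi(t)}{t^{2a+1}}\,dt\Big].$$
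Since $|\sin\pi a|\le\pi|k-a|$,
$$|M(a)|\le\Gamma(2a+1)B^{-2a}\Big[\|\nu\|+\sum_{k\ge0}\frac{|M(k)|B^{2k}}{(2k)!}\Big].$$
Take $B=a^{1-q/2}$. The bracket is at most $C+\sum_{k\ge1}(Ca/k)^{(2-q)k}\le e^{Ca}$, and the factor in front is at most $C^aa^{qa}$. ∎

### B.2 Proof of Theorem 4.1

Necessity follows from Proposition 4.2, proved below, by normalizing $g_+$ and $g_-$.

For sufficiency, let $\beta>1$ and $\beta\ge s/2$. Let $\sigma$ be a real null measure with $\int\exp(\varepsilon\mu^\beta)\,d|\sigma|<\infty$. Then $L$ is entire. Write $v=v_s$ and define
$$\alpha=\max\Big\{0,\ \limsup_{n\to\infty}\frac{\log(n!\,|v(n)|)}{n\log n}\Big\}.$$
The tail condition gives $\alpha\le1/\beta<1$.

Let $\nu$ be the $\sigma$-mixture of the laws of $\prod_{i\le s}(E_i\wedge\mu)$, with moments $M(a)$. This product is at most $\mu^s$, so $\int e^{\varepsilon\sqrt z}\,d|\nu|<\infty$. By (2) and Lemma B.1(a),
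$$M(n/s)=n!\,\langle c,v\rangle_n,\qquad c_0=1,\quad c_m\le s^{2m}.$$
With $R=3s^2$ we have $\|c-1\|_R\le1/2$. So (B.1) gives, for $n\ge1$,
$$\sup_{m\ge n}R^m|v(m)|\le2\sup_{m\ge n}R^m\frac{|M(m/s)|}{m!}.\tag{B.2}$$

Since $\sigma$ is null, Lemma B.1(b) gives $\langle\tilde c,v\rangle_{sk}=0$ for $k\ge1$. Subtracting,
$$|M(k)|\le2\,(sk)!\sum_{m\ge k}A^m|v(sk+m)|.$$
For every $\alpha'\in(\alpha,1)$ we have $|v(n)|\le Cn^{-(1-\alpha')n}$. The right side is then at most $C^kk^{((s+1)\alpha'-1)k}$. Hence
$$|M(k)|\le Ck^{qk}\quad\text{for every }q>(s+1)\alpha-1.$$

Suppose $\alpha>0$. Since $\alpha<1$, we can choose $q$ with
$$\max\{0,(s+1)\alpha-1\}<q<s\alpha\le2.$$
Lemma B.3(b) and (B.2) then give $\alpha\le q/s$, a contradiction.

So $\alpha=0$, and we may take $q=-1/2$. Lemma B.3(a) gives $\nu=0$. Now (B.2) gives $v(n)=0$ for $n\ge1$, so $\sigma=0$. ∎

### B.3 Proof of Proposition 4.2

Give $\Theta=(-\pi/s,\pi/s)$ normalized Lebesgue measure, written $d\theta$. For $\phi\in L^2(\Theta)$ put $\hat\phi(x)=\int_\Theta\phi(\theta)e^{-ix\theta}\,d\theta$. For each $m$, the map $\phi\mapsto(\hat\phi(sk+m))_{k\in\mathbb Z}$ is unitary onto $\ell^2(\mathbb Z)$.

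Fix an integer $N\ge B+1$ and let $w(x)=\beta x^{\beta N}e^{-x^\beta}$. For large $R$, consider the complex measure $\sigma$ with density
$$\frac{e^{s\mu}}\mu\int_\Theta\phi(\theta)\,w(Re^{i\theta}\mu)\,d\theta.$$
Its modulus is at most $C\mu^{\beta N-1}\exp(s\mu-R^\beta\cos(\pi\beta/s)\mu^\beta)$. The cosine is positive because $\beta<s/2$. So for large $R$ the density satisfies the required bound up to a constant factor, and $L$ is entire.

Evaluating a gamma integral gives
$$v_s(n)=W_n\hat\phi(n),\qquad W_n=\frac{\Gamma(N+n/\beta)}{n!\,R^n}.$$
Log-convexity of $\Gamma$ gives $W_{n+1}/W_n\le N/R$. We now apply Lemma B.1(b) for $k\ge1$, and the identity $\int d\sigma=\sum s^mv_s(m)$ for $k=0$. They show that $\sigma$ is null exactly when
$$\hat\phi(sk)+\sum_{m\ge1}d_{k,m}\hat\phi(sk+m)=0\qquad(k\ge0),$$
for certain coefficients with $|d_{k,m}|\le(AN/R)^m$.

Add the equations $\hat\phi(-s)=1$ and $\hat\phi(sk)=0$ for $k\le-2$. The left sides define an operator $L^2(\Theta)\to\ell^2(\mathbb Z)$ that differs from a unitary one by $O(1/R)$ in norm. For large $R$ the system therefore has a solution, and $\phi=e^{-is\theta}+O(1/R)$ in $L^2$. For this solution,
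$$\int\mu\,d\sigma=\sum_{m\ge0}(m+1)s^mv_s(m+1)=W_1\Big[\frac{\sin(\pi+\pi/s)}{\pi+\pi/s}+O(1/R)\Big].$$
This has nonzero real part for large $R$. Take $g$ to be a small multiple of the real part of the density. ∎

## C Proofs for Section 5

We keep the notation of Appendix B.1.

### C.1 Auxiliary Lemma

For positive integers $a,b$, Lemma B.1(a) applied to $P_i^aP_j^b$ with $i/j\to x$ produces the limiting series
$$\Psi_x(z)=\Big(1-\frac{ax+b}x\,z\Big)^{-a}\big(1-(ax+b)z\big)^{-b}.$$

**Lemma C.1.** *Let $l=a+b<R$. There is a neighborhood $V$ of $1$ on which $\max\{(ax+b)/x,\,ax+b\}<R$, and such that $\{\Psi_x:x\in I\}$ has dense span in $\mathcal A_R$ for every open interval $I\subset V$.*

*Proof.* Put $\zeta=1/l-z$ and $\tau=(x-1)/(l(ax+b))$. Up to a nonzero scalar,
$$\Psi_x=(\zeta+b\tau)^{-a}(\zeta-a\tau)^{-b}=\sum_{m\ge0}e_m\tau^m\zeta^{-l-m},$$
where $\sum e_m\tau^m=(1+b\tau)^{-a}(1-a\tau)^{-b}$. The series converges in $\mathcal A_R$ for $|\tau|<(1/l-1/R)/l$. Let $V$ be the set of $x>0$ satisfying this inequality. The stated bound holds there.

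The generating function of the $e_m$ is the moment generating function of $aX'-bX$, for independent $X\sim\Gamma(a,1)$ and $X'\sim\Gamma(b,1)$. So $e_m>0$ for even $m$. By the identity theorem, a continuous linear functional that annihilates $\Psi_x$ for all $x\in I$ also annihilates $\zeta^{-l-2m}$ for every $m\ge0$.

On the disc $|z|<1/l$ we have $\operatorname{Re}\zeta>0$, so $z\mapsto\zeta^{-2}$ is injective and has simply connected image. By Runge's theorem, polynomials in $\zeta^{-2}$ approximate $\zeta^lz^d$ locally uniformly on this disc, and hence in $\mathcal A_R$. The functional therefore annihilates every $z^d$, so it is zero. ∎

### C.2 Proof of Theorem 5.1

Let $\sigma$ be the difference of two mixing distributions with the same joint law, so that
$$\int S_iS_j\,d\sigma=0\qquad(i,j\ge0).\tag{C.1}$$
We show that its Laplace transform $L$ is analytic at zero, then that it is entire, and finally that it vanishes.

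*1. $L$ is analytic at zero.* The function $1-S_1(\mu)$ is a polynomial in $e^{-\mu}$ with lowest term $\binom Dre^{-r\mu}$. By (C.1), $\int(1-S_1)S_k\,d\sigma=0$. So $\int P_k^se^{-r\mu}\,d\sigma$ is a fixed linear combination of integrals $\int P_k^ae^{-b\mu}\,d\sigma$ with $a\ge s$, $b\ge r$ and $(a,b)\ne(s,r)$.

Chernoff's bound gives $P_k(\mu)^ae^{-b\mu}\le(1+b/a)^{-ak}$, and $(1+b/a)^a$ is strictly increasing in both $a$ and $b$. Hence for some $\gamma<1$,
$$\Big|\int P_k^se^{-r\mu}\,d\sigma\Big|\le C\gamma^k(1+r/s)^{-sk}.\tag{C.2}$$

Let $X_\mu=\prod_{i\le s}(E_i\wedge\mu)^{1/s}$, and define
$$\Phi(x)=\int\mathbb E\big[e^{xX_\mu}\big]e^{-r\mu}\,d\sigma=\sum_nN(n)x^n.$$
Since $(r+s)X_\mu\le r\mu+\sum_iE_i$, the function $\Phi$ is analytic on $\operatorname{Re}x<r+s$. By (2),
$$N(sk)=\frac{k!^s}{(sk)!}\int P_k^se^{-r\mu}\,d\sigma.$$
By (C.2) and Stirling's formula, $\sum_{\omega^s=1}\Phi(\omega x)$ has radius of convergence greater than $r+s$. The terms with $\omega\ne1$ are analytic at $x=r+s$, so $\Phi$ is too. This was its only possible singularity on the circle $|x|=r+s$. Therefore $N(n)=O(\rho^{-n})$ for some $\rho>r+s$.

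Fix $R\in(s,r+s)$. Lemma B.1(a), applied to $e^{-r\mu}\sigma$, gives $N(n)=\langle c^{(n)},v_{r+s}\rangle_n$, where $c^{(n)}\to(1-sz)^{-s}$ in $\mathcal A_R$. Apply Lemma B.2 with
$$g=1,\qquad\mathcal S=\{z^d(1-sz)^{-s}:d\ge0\},\qquad\Psi_n=z^dc^{(n+d)}.$$
It gives $\rho_{r+s}>r+s$, so $L$ is analytic at zero. The closed disc $|x-l|\le l$ meets the imaginary axis only at zero. Hence $\rho_l>l$ for every $l\ge1$.

*2. $L$ is entire.* Suppose not, so that every $\rho_l$ is finite. Choose $R_l\in(l,\rho_l)$. Let $V$ be a compact interval around $1$ lying in the neighborhoods given by Lemma C.1 for all $s\le a,b\le D$, with $R=R_{a+b}$.

For $x=i/j\in V$, $l=a+b$ and $n=ai+bj$, Lemma B.1(a) gives
$$Q_{ab}:=\int P_i^aP_j^b\,d\sigma=\frac{n!}{i!^a\,j!^b}\,\langle c,v_l\rangle_n,$$
with $\|c\|_{R_l}$ uniformly bounded. By (B.1), $|\langle c,v_l\rangle_n|\le\rho_l^{-n}e^{o(n)}$. Stirling's formula gives, uniformly on $V$,
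$$\frac{n!\,\rho_l^{-n}}{i!^a\,j!^b}=e^{j\Lambda_{ab}(x)+o(j)},\qquad\Lambda_{ab}(x)=(ax+b)\log\frac{ax+b}{\rho_l}-ax\log x.$$

The real-analytic functions $\Lambda_{ab}$ are pairwise distinct, because
$$-\frac1{x\Lambda_{ab}''(x)}=\frac1a+\frac xb.$$
So there are an open interval $I\subset V$, a pair $(a,b)$ and an $\varepsilon>0$ such that $\Lambda_{ab}$ exceeds all the others by at least $\varepsilon$ on $I$.

By (1) and (C.1), $\sum_{a',b'}h_{a'}h_{b'}Q_{a'b'}=0$, and no coefficient is zero. For the dominant pair this forces $|Q_{ab}|\le e^{j(\Lambda_{ab}(x)-\varepsilon)+o(j)}$. Consequently, for some $\rho>\rho_l$,
$$\langle c,v_l\rangle_n=O(\rho^{-n})\qquad\text{uniformly for }i/j\in I.$$

Let $g=\gcd(a,b)$ and $x\in I$. For all large multiples $n$ of $g$, we can write $n=ai+bj$ in such a way that $i/j\to x$. Then $c\to\Psi_x$ in $\mathcal A_{R_l}$. Lemmas C.1 and B.2 give $v_l(n)=O(\rho^{-n})$, which contradicts $\rho>\rho_l$.

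*3. $\sigma$ vanishes.* Since $L$ is entire, Lemma B.1(b) applies to (C.1). It gives $\langle\tilde c,v_{2s}\rangle_n=0$ for $n=s(i+j)$ whenever $1/2\le i/j\le2$.

Fix $R>\max(A,2s)$. The series $\tilde c-c$ has no terms below degree $\min(i,j)$, and its coefficients are at most $2A^m$ in modulus. So it tends to zero in $\mathcal A_R$. Hence $\tilde c\to\Psi_x$, with $a=b=s$, as $n\to\infty$ and $i/j\to x$ for any $x$ near $1$. Lemma C.1 and the last assertion of Lemma B.2, with $g=s$, show that $v_{2s}(n)=0$ for large $n$. Therefore $\sigma=0$. ∎
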